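# Robust Memory Horizons: A Tight Depth Hierarchy for Linear RNNs with Commuting Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Dankowiakowski and Ronca [2025] show that cascades of robust linear recurrences eventually forget their input. We determine how far back such cascades can recall a binary input when the gates of each component commute, as in diagonal and time-invariant State Space Models (SSMs). Inputs and state perturbations are worst-case, and the width and the feed-forward connections are unrestricted. The resources are the depth $L$ and the *range* $\rho$, the ratio between the diameter of a component's state space and the perturbation it tolerates. For fixed $L$ and large $\rho$, the longest delay that can be recalled is $\Theta(\rho^{1-3^{-L}})$ in the Euclidean norm. For diagonal gates in the maximum norm it is $\Theta(\rho^{1-2^{-L}})$. Both are cases of one law that is tight up to absolute constants at every depth, and both are attained by input-dependent complex diagonal gates of polynomial size. It follows that, at the same Euclidean range, $\log_3\log\rho\pm O(1)$ commuting layers are necessary and sufficient to match one non-commuting layer.

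## 1 Introduction

Metric Automata Theory [Dankowiakowski and Ronca, 2025] calls a recurrent system *robust* when a small perturbation of any transition leaves its behaviour unchanged. Theorems 3 and 4 of that paper show that robust linear recurrences, and cascades of them, cannot hold a bit forever. They do not say how much of the recent past can be held. For a single component of range $\rho$, the contraction estimate in their Lemma 45 gives forgetting after $O(\rho^2)$ steps.

Counting states cannot answer this question, since the number of states grows with the width. Robustness imposes a different limit, which width does not remove. We find this limit for components with commuting gates, a class that includes the recurrences of S4 [Gu et al., 2022], Mamba [Gu and Dao, 2023], and their complex-valued variants. For fixed depth $L$ and large $\rho$, the longest delay that can be recalled is as follows.

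| Gates | Euclidean norm | Maximum norm, diagonal gates |
|---|---|---|
| Time-invariant | $\Theta(L\rho^{2/3})$ | $\Theta(L\rho^{1/2})$ |
| Commuting, input-dependent | $\Theta(\rho^{1-3^{-L}})$ | $\Theta(\rho^{1-2^{-L}})$ |

Thus the Euclidean exponents are $2/3,\ 8/9,\ 26/27,\dots$, and no increase in width makes up for a missing layer.

First, we prove an impossibility result that allows arbitrary functions between layers. Second, we match it with strongly robust cascades in the sense of Metric Automata Theory, using complex diagonal gates. Third, we derive tight bounds on the precision and depth needed for a given delay. The main body states the results, and the appendices contain the full proofs.

## 2 Preliminaries

**Words.** The alphabet is $\Sigma=\{0,1\}$. We index letters by *age*: $w_0$ is the last letter of $w$, $w_1$ is the one before, and $w_a=0$ for $a\ge|w|$. The *delay language* is $\mathrm{DELAY}_k=\{w : w_{k-1}=1\}$.

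**Robust linear dynamics.** We use the notions of Dankowiakowski and Ronca [2025]. A set is *$\eta$-finite* if it is a finite union of compact path-connected sets. Its path components are called *$\eta$-components*. A *Linear Recurrent Dynamics* (LRD) has a state space $X$ inside a finite-dimensional real or complex vector space, an input space $U$, and an update
$$f(x,u)=A(u)x+B(u)\in X,$$
with continuous *gate* $A$ and *offset* $B$. It is $\eta$-finite if $X$ and $U$ are. It is *$\epsilon$-robust* if the closed ball of radius $\epsilon$ around $f(x,u)$ lies in $X$ for all $x\in X$ and $u\in U$. It is *strongly* $\epsilon$-robust if, in addition, each $\eta$-component of $X$ contains a ball of radius $\epsilon$.

**Cascades.** A *robust cascade of depth $L$* consists of finitely many $\eta$-finite robust LRDs, called *components*. Each has an initial state and belongs to one of $L$ layers. A layer may hold any number of components. The input of a component consists of the current letter and the updated states of all lower layers, and its input space is the corresponding product. The output is a continuous $\{0,1\}$-valued function of the current letter and all the states.

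## 3 Memory Horizons

An error bound may apply to a whole state vector, to each coordinate, or to groups of coordinates. One parameter covers all these cases.

**Definition 1.** A component has *block size* $d\in\{1,2,\dots\}$ if its coordinates are split into blocks of dimension at most $d$, its gates are block-diagonal, and its norm is the maximum of the Euclidean norms of the blocks. Block size $d=\infty$ means a single Euclidean block of any dimension. The *range* of an $\epsilon$-robust component is $\operatorname{diam}(X)/\epsilon$.

The case $d=\infty$ is the setting of Dankowiakowski and Ronca [2025]. The case $d=1$ is a diagonal SSM with a separate error in each coordinate. We rescale every component so that $\epsilon=1$.

**Definition 2.** A component is *commuting* if $A(u)A(u')=A(u')A(u)$ for all $u,u'$. It is *time-invariant* if $A$ is constant. The *horizon* $H_d(L,\rho)$ is the largest $k$ such that $\mathrm{DELAY}_k$ is recognised by a robust cascade of depth $L$ whose components are commuting, have block size $d$, and have range at most $\rho$.

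In a *perturbed run*, every update of every component is followed by the addition of an arbitrary vector of norm at most $1$. Higher layers read the perturbed states.

**Lemma 1.** *A robust cascade whose components have range at most $\rho$ has the following properties.*

- **(R1)** *Any two states of a component that occur in perturbed runs are at distance at most $\rho$.*
- **(R2)** *All perturbed runs on the same word give the same output.*

*Proof.* Use induction on time, and on the layer within each step. Every perturbed state lies in the same $\eta$-component as the unperturbed one, because $f$ preserves path-connectedness and the unit ball around $f(x,u)$ is a path-connected subset of $X$. This gives (R1). The output is constant on products of $\eta$-components, which gives (R2). $\square$

## 4 Expressivity Results for Commuting Gates

### 4.1 The Depth Hierarchy

For $\rho\ge1$ define
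$$\Phi(h)=\min\Big\{(h\rho^2)^{1/3},\ \big(h\rho\sqrt d\big)^{1/2}\Big\},\qquad h_0=1,\qquad h_{i+1}=\Phi(h_i).$$
The function $\Phi$ is increasing, and
$$\sqrt{h\rho}\le\Phi(h)\le\rho\quad(0<h\le\rho),\qquad \Phi(ch)\le\sqrt c\,\Phi(h)\quad(c\ge1).\tag{1}$$
Let $L_*$ be the least $i$ with $h_i>\rho/64$. In the two extreme cases:

- for $d=\infty$, we have $h_L=\rho^{1-3^{-L}}$ and $L_*=\log_3\log\rho\pm O(1)$;
- for $d=1$, we have $h_L=\rho^{1-2^{-L}}$ and $L_*=\log_2\log\rho\pm O(1)$.

**Theorem 2** (Depth hierarchy). *Let $\rho\ge40000$ and $d\in\{1,2,\dots,\infty\}$. Then*
$$\frac{h_L}{40000}\le H_d(L,\rho)\le16\,h_L\qquad\text{for }L\le L_*,$$
$$\frac{(L-L_*+1)\rho}{3\cdot10^6}\le H_d(L,\rho)\le16\,(L-L_*+1)\rho\qquad\text{for }L\ge L_*.$$
*The lower bounds are attained by strongly robust components with complex diagonal gates and total dimension polynomial in $\rho$ and $L$. The upper bounds hold for all commuting cascades of block size $d$ that satisfy (R1) and (R2), even without continuity or $\eta$-finiteness.*

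We have not optimised the constants.

**Why a layer can do no better.** Suppose the lower layers can be made to confuse two words $\alpha,\beta$ of length $\ell$. In the next layer, replacing $\alpha\beta$ by $\beta\alpha$ only translates the state. Hence $J$ independent replacements span a parallelepiped of diameter at most $\rho$, whose edges have average length $O(\rho\sqrt{\min(J,d)}/J)$. Perturbations can erase one replacement once the available time $J\ell$ exceeds this length. That happens when $J\ell$ is about $\Phi(\ell)$.

**Why a layer can do as well.** Suppose the lower layers know the last $m$ letters. They can recode the input as several streams of events, with the events of each stream $\Omega(m)$ steps apart. A component then needs to hold only $O(k/m)$ events to cover $k$ steps. This fits in range $\rho$ for $k$ about $\Phi(m)$.

**Corollary 3** (Precision). *Fix $L\ge1$ and let $k\to\infty$. The least range at which a commuting robust cascade of depth $L$ recognises $\mathrm{DELAY}_k$ is $\Theta(k^{3^L/(3^L-1)})$ for $d=\infty$, and $\Theta(k^{2^L/(2^L-1)})$ for $d=1$.*

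For $d=1$, a fixed-point grid that spans the range with rounding error at most $\epsilon$ takes $\log_2\rho\pm O(1)$ bits per real coordinate. In these terms, robust complex diagonal SSMs with one, two and three layers need $2\log_2k$, $\frac43\log_2k$ and $\frac87\log_2k$ bits, up to an additive constant, however wide they are.

### 4.2 Time-Invariant Gates

**Theorem 4** (Depth is additive for time-invariant gates). *Let $\rho\ge40000$ and $L\ge1$. Restricted to time-invariant components, the horizon of robust cascades lies between $Lh_1/300$ and $2Lh_1+1$.*

Within Metric Automata Theory, input-dependent gates are therefore what lets depth raise the exponent. This separation uses the requirement that each component be robust on all sequences from its input space, including those the lower layers never produce. Without that requirement the separation can disappear, although the upper bounds of Theorem 2 still hold.

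**Proposition 5.** *Let $d=\infty$ and $\rho\ge40000$, and require only (R1) and (R2). Then a delay of at least $\rho^{1-3^{-L}}/40000$ can be recalled with at most one time-invariant complex diagonal component per layer.*

In particular, under (R1) and (R2), the Euclidean exponents are tight even when each whole layer must have diameter at most $\rho$.

### 4.3 The Cost of Commutativity

With arbitrary gates, one layer recalls a delay of at most $\lceil\rho\rceil+1$, by Lemma 9. A standard fingerprinting construction comes within a constant factor of this. Theorem 2 gives the depth that commuting gates need in order to do the same.

**Theorem 6.** *Let $d=\infty$, $k\ge500$ and $\rho=80k$. One strongly robust LRD of range at most $\rho$ recognises $\mathrm{DELAY}_k$. The least depth of a commuting robust cascade of range at most $\rho$ that recognises it is $\log_3\log k\pm O(1)$.*

## 5 Limitations

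**Worst-case errors and inputs.** The upper bounds use adversarial perturbations and specially structured words. They do not cover random inputs, independent random noise, or implementations that exploit one particular rounding rule.

**Parametrisation.** The constructions use complex gates. The upper bounds apply to real diagonal gates as well, but we do not claim that they are tight there. The size bound in Theorem 2 concerns the recurrent state, not the feed-forward connections.

## 6 Related Work

The closest work is that of Dankowiakowski and Ronca [2025], whose model we adopt and whose forgetting results we make quantitative. Chung et al. [2026] show that affine recurrences cannot correct errors along directions that separate tracked states, and they estimate the resulting failure time. Ganguli et al. [2008] relate the memory of noisy linear networks to their dynamic range. Qian and Pehlevan [2026] use Cauchy–Schwarz to trade activity against noise sensitivity for a single stimulus, and Lemma 8 is a worst-case relative of that argument. To our knowledge, none of these works gives a depth hierarchy.

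Jelassi et al. [2024] and Zubić et al. [2026] prove lower bounds for SSMs on copying and on function composition. Their bounds constrain a combination of dimension and precision, so they weaken as the width grows. Ran-Milo et al. [2024] separate real from complex time-invariant layers with linear readout. They and Orvieto et al. [2024] use Fourier modes to store recent inputs, as our constructions do. Shakerinava et al. [2026] characterise the groups that diagonal SSMs of each depth can track. Our hierarchy already appears on delay languages, which involve no groups.

Two further ingredients are classical. The repeated exchange of $\alpha\beta$ and $\beta\alpha$ underlies the Thue–Morse words and Mal'cev's identities for nilpotent groups. Lemma 13 combines the periodicity argument of Robson [1989] with the fingerprints of Karp and Rabin [1987].

## 7 Future Work

We do not know whether non-commuting gates of bounded block size can beat the exponent $1-2^{-L}$. The horizon of delta-rule gates, which do not commute but have low-rank structure, is also left open. So is the horizon on random inputs.

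## 8 Conclusions

For robust cascades with commuting gates and sufficiently large range, the memory horizon is determined up to absolute constants by the depth, the range and the block size. Each layer replaces a horizon $h$ by about $\Phi(h)$ until the horizon is comparable to $\rho$. After that, each layer adds about $\rho$.

# Appendices

**Appendix A** proves the upper bounds of Theorem 2. **Appendix B** gives the matching constructions. **Appendix C** proves the remaining results.

## A Twins and Proof of the Upper Bounds

Throughout this appendix the cascade satisfies (R1) and (R2). By the definition of the norm, different blocks can be perturbed independently, each by a vector of Euclidean norm at most $1$.

### A.1 Erasing a Difference

**Lemma 7** (Signed sums). *Let $v_1,\dots,v_J$ lie in a real or complex Euclidean space of dimension at most $d$. If $\|\sum_j\pm v_j\|\le\rho$ for all choices of signs, then*
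$$\sum_j\|v_j\|^2\le\rho^2\qquad\text{and}\qquad\sum_j\|v_j\|\le2\rho\sqrt{\min(J,d)}.$$

*Proof.* Averaging the squared norm over the signs gives the first bound. Cauchy–Schwarz then gives $\sum_j\|v_j\|\le\rho\sqrt J$.

For finite $d$, view the space as a real space of dimension at most $2d$, and let $g$ be a standard Gaussian vector in it. Choosing the signs to be those of $\langle g,v_j\rangle$ gives $\sum_j|\langle g,v_j\rangle|\le\rho\|g\|$. Taking expectations,
$$\sqrt{2/\pi}\,\sum_j\|v_j\|\le\rho\sqrt{2d}.$$
Hence $\sum_j\|v_j\|\le\rho\sqrt{\pi d}\le2\rho\sqrt d$. $\square$

**Lemma 8** (Erasure). *Two copies of a block start at $y$ and $y+\delta_0$ and receive the same $T$ inputs, with gates $A_1,\dots,A_T$. Put $\delta_t=A_t\cdots A_1\delta_0$. If $\sum_{t=1}^T\|\delta_t\|\le T^2$, then perturbations of norm at most $1$ applied to the second copy make the final states equal. These perturbations do not depend on $y$.*

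*Proof.* If some $\delta_t$ is zero, no perturbation is needed. Otherwise put $W=\sum_{t=1}^T\|\delta_t\|^{-1}$. By Cauchy–Schwarz, $W\ge T^2/\sum_t\|\delta_t\|\ge1$.

Let $\theta_t=1/(W\|\delta_t\|)$, and perturb step $t$ by $-\theta_t\delta_t$. This vector has norm $1/W\le1$. By induction, the difference after step $t$ is $(1-\theta_1-\dots-\theta_t)\delta_t$, which is zero at $t=T$. $\square$

**Lemma 9** (Collisions). *Let a cascade of depth $L$ with arbitrary gates recognise $\mathrm{DELAY}_k$. Suppose two words of equal length differ among their last $\ell$ letters, and they have perturbed runs that end in the same state in layers $1,\dots,i$. Then $k\le\ell+(L-i)\lceil\rho\rceil$. In particular, $k\le1+L\lceil\rho\rceil$.*

*Proof.* First let $i=L$, and suppose $k>\ell$. The words differ at an age $a<\ell$. Append $k-1-a\ge1$ zeros to both, without perturbation. The runs end with the same state and the same letter, so they give the same output. Exactly one of the words is in $\mathrm{DELAY}_k$, which contradicts (R2).

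Now let $i<L$. Append $T=\lceil\rho\rceil$ zeros to both words, without further perturbing layers $1,\dots,i$. Each block of layer $i+1$ receives the same inputs in the two runs. By (R1), its differences satisfy $\sum_t\|\delta_t\|\le T\rho\le T^2$. Lemma 8 merges all these blocks at once. This replaces $(i,\ell)$ by $(i+1,\ell+T)$, and the claim follows by downward induction on $i$.

The last statement is the case $i=0$, $\ell=1$. $\square$

### A.2 Lifting a Twin Through One Layer

A *perturbed word of level $i$* is a word together with perturbations for layers $1,\dots,i$ at each step.

**Definition 3.** A *twin of level $i$ and length $\ell$* is a triple $(\zeta,\alpha,\beta)$ of perturbed words of level $i$ such that:

1. $\zeta$ leads layers $1,\dots,i$ from their initial state to some state $s$;
2. both $\alpha$ and $\beta$ lead from $s$ back to $s$;
3. $\alpha$ and $\beta$ have length $\ell$ and different letter sequences.

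The empty word and the letters $0,1$ form a twin of level $0$ and length $1$.

**Lemma 10** (Lifting). *If the components of layer $i+1$ are commuting, then a twin of level $i$ and length $\ell$ yields a twin of level $i+1$ and length at most $2\Phi(\ell)+4\ell$.*

*Proof.* Put $P=\alpha\beta$, $Q=\beta\alpha$ and $J=\lceil\Phi(\ell)/\ell\rceil$. Then $J\ge(\rho/\ell)^{2/3}$ or $J\ge(\rho\sqrt d/\ell)^{1/2}$. In either case,
$$\rho\sqrt{\min(J,d)}\le\ell J^2.\tag{2}$$

Fix a block of layer $i+1$. When the lower layers start at $s$, each of $\alpha$ and $\beta$ supplies the block with a fixed input sequence. So each acts on the unperturbed block as a fixed affine map. Since the gates commute, $P$ and $Q$ act as
$$y\mapsto Gy+b\qquad\text{and}\qquad y\mapsto Gy+b+v,$$
with the same matrix $G$. For $1\le q\le2\ell$, let $C_q$ be the product of the first $q$ gates along $P$.

*Step 1: the differences are small on average.* Read $\zeta$, then $J$ factors each equal to $P$ or $Q$, and then the first $q$ steps of $P$. The block ends at a fixed vector plus
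$$\sum_{j=0}^{J-1}\xi_j\,C_qG^jv,$$
where $\xi_j\in\{0,1\}$ records whether the factor $j$ places from the last is $Q$. Compare $\xi$ with its complement. By (R1), $\|\sum_j\pm C_qG^jv\|\le\rho$ for all signs. Lemma 7 and (2) now give
$$\sum_{q=1}^{2\ell}\sum_{j=0}^{J-1}\|C_qG^jv\|\le4\ell\rho\sqrt{\min(J,d)}\le(2\ell J)^2.\tag{3}$$

*Step 2: erasing one exchange.* Run $PP^J$ and $QP^J$ from the same state of the block. After the first factor the states differ by $v$. The remaining $T=2\ell J$ inputs agree, and the successive differences are exactly the vectors in (3). By Lemma 8, we can perturb the block along $QP^J$ so that this word acts by the same affine map as the unperturbed $P^{J+1}$.

The number $J$ is the same for all blocks of the layer, so we can do this for all of them together. Let $\beta'$ be the resulting perturbed word of level $i+1$. Let $\alpha'=P^{J+1}$, with no perturbation in layer $i+1$.

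*Step 3: closing the loop.* Let $e$ be a unit vector of the block. After $\zeta$, read any number of copies of $P$, and perturb the last step of each copy by $\pm e$. Comparing opposite choices of signs, (R1) and Lemma 7 give $\sum_{j\ge0}\|G^je\|^2\le\rho^2$. Hence $G^j\to0$, and the iterates of $y\mapsto Gy+b$ converge to a fixed point $y^*$.

For large $n$, after the word $\zeta P^n$ every block of the layer is within distance $1$ of its fixed point. Perturb the last step so that every block lands exactly on its fixed point, and call the resulting perturbed word $\zeta'$.

Both $\alpha'$ and $\beta'$ fix the state reached by $\zeta'$. Their letter sequences differ, because one starts with $\alpha$ and the other with $\beta$. Their length is $2\ell(J+1)\le2\Phi(\ell)+4\ell$. $\square$

### A.3 Proof of the Upper Bounds in Theorem 2

Let $\ell_i$ be the twin lengths given by Lemma 10, starting from $\ell_0=1$. We show by induction that $\ell_i\le16h_i$ for $i\le\min(L,L_*)$. If $i<L_*$, then $h_i\le\rho/64$, so $h_{i+1}\ge8h_i$ by (1). Therefore
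$$\ell_{i+1}\le2\Phi(16h_i)+64h_i\le8h_{i+1}+8h_{i+1}.$$

Apply Lemma 9 to $\zeta\alpha$ and $\zeta\beta$ at level $\min(L,L_*)$. For $L\le L_*$ this gives $k\le16h_L$. For $L\ge L_*$ it gives
$$k\le16\rho+(L-L_*)\lceil\rho\rceil\le16(L-L_*+1)\rho.\qquad\square$$

*Remark (short convolutions).* Suppose each component may also read a buffer of its previous $c$ inputs. In Lemma 10, first append $\lceil c/\ell\rceil$ copies of $\alpha$ to each of $\zeta,\alpha,\beta$. The buffer then has the same content at the start and end of every factor, so the proof applies with $\ell$ multiplied by at most $c+1$. For fixed $c$ and $L$, the exponents in Theorem 2 are unchanged.

## B Event Memories and Proof of the Lower Bounds

A *history* is an infinite binary sequence $\xi=(\xi_0,\xi_1,\dots)$ indexed by age. A contracting recurrence with gates $A_0,A_1$ and offsets $B_0,B_1$ assigns to it the state
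$$y(\xi)=\sum_{t\ge0}A_{\xi_0}\cdots A_{\xi_{t-1}}B_{\xi_t}.$$

### B.1 From Separation to Robustness

**Lemma 11.** *Suppose both gates have operator norm at most $1-1/\kappa$, where $\kappa\ge1$, and $\|y(\xi)\|\le R$ for all $\xi$. Let $\psi(\xi)$ depend on finitely many entries of $\xi$. Suppose $\|y(\xi)-y(\xi')\|\ge\Delta>0$ whenever $\psi(\xi)\ne\psi(\xi')$.*

*Then, after rescaling the offsets, the recurrence is an $\eta$-finite strongly $1$-robust LRD of range at most $6\kappa R/\Delta+2\kappa$. Moreover, $\psi(\xi)$ is a locally constant function of its state.*

*Proof.* Multiply the offsets by $3\kappa/\Delta$. The set $K$ of all states $y(\xi)$ is compact, as a continuous image of $\{0,1\}^{\mathbb N}$. Let $X$ be the union of the closed balls of radius $\kappa$ centred in $K$. Its diameter is at most $6\kappa R/\Delta+2\kappa$.

An update sends a point within $\kappa$ of $K$ to a point within $\kappa-1$ of $K$. So the dynamics are $1$-robust. Every point of $X$ lies in a ball of radius $\kappa\ge1$ inside $X$, so they are strongly $1$-robust.

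Cover $K$ by finitely many compact subsets of diameter at most $\kappa$. The balls centred in one subset share a point, so their union is compact and path-connected. Hence $X$ is $\eta$-finite.

Finally, centres with different values of $\psi$ are at least $3\kappa$ apart, so their balls are at least $\kappa$ apart. $\square$

### B.2 Storing Sparse Events

Call the ones of a history *events*. Let $t_0<t_1<\cdots$ be their ages, with $t_j=\infty$ once the events run out.

**Lemma 12** (Event memory). *Let $k,N\ge1$ be integers. There is an $\eta$-finite strongly robust component with complex diagonal gates, block size $d$, and range at most*
$$\frac{400\,kN}{\sqrt{\min(N,d)}},$$
*whose state determines $\psi(\xi)=(\min(t_j,k))_{j<N}$ in a locally constant way. Its dimension is at most $kN$.*

*Proof.* Put
$$s=\min(N,d),\qquad\lambda=5^{-1/k},\qquad\mu=2^{-1/N},\qquad\omega=e^{2\pi\mathrm i/k}.$$
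Let $\Pi$ be the cyclic shift of the basis $e_0,\dots,e_{s-1}$ of $\mathbb C^s$. For each $0\le b<k$, keep a vector $y_b\in\mathbb C^s$ with the update
$$y_b\mapsto\begin{cases}\lambda\omega^b\,y_b&\text{on input }0,\\ \lambda\omega^b\mu\,\Pi y_b+e_0&\text{on input }1.\end{cases}$$
The unitary Fourier transform of $\mathbb C^s$ diagonalises $\Pi$, and hence both gates.

For finite $d$, the vectors $y_b$ are the blocks, and the norm is $\max_b\|y_b\|$. For $d=\infty$, use the single block $(y_b/\sqrt k)_b$, whose norm is the root mean square of the $\|y_b\|$. In both cases the norm lies between the root mean square and the maximum. We check the hypotheses of Lemma 11.

*Contraction.* The gates have norm at most $\lambda$. By concavity, $1-5^{-x}\ge4x/5$ on $[0,1]$. So we may take $\kappa=5k/4$.

*Size.* Unrolling the recurrence gives
$$y_b(\xi)=\sum_{j:\,t_j<\infty}\mu^j\lambda^{t_j}\omega^{bt_j}\,e_{j\bmod s}.$$
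Each coordinate has modulus at most $1/(1-\mu^s)\le2N/s$, because $1-2^{-x}\ge x/2$ on $[0,1]$. So we may take $R=2N/\sqrt s$.

*Separation.* For $0\le a<k$, let
$$z_a(\xi)=\sum_{j:\ t_j\equiv a\ (\mathrm{mod}\ k)}\mu^j\lambda^{t_j}e_{j\bmod s}.$$
Then $y_b=\sum_a\omega^{ab}z_a$. By Parseval's identity,
$$\frac1k\sum_b\|y_b(\xi)-y_b(\xi')\|^2=\sum_a\|z_a(\xi)-z_a(\xi')\|^2.\tag{4}$$

Suppose $\psi(\xi)$ and $\psi(\xi')$ first differ at index $j<N$. By symmetry, assume $a=t_j<t'_j$, where $a<k$. The history $\xi'$ has no event at age $a$, whereas $z_a(\xi)$ contains a term of norm $\mu^j\lambda^a$.

Every other term of $z_a(\xi)$ or $z_a(\xi')$ has index at least $j$ and age $a+qk$ for some $q\ge1$. For each history, these terms have total norm at most $\mu^j\lambda^a\sum_{q\ge1}5^{-q}=\mu^j\lambda^a/4$. Hence
$$\|z_a(\xi)-z_a(\xi')\|\ge\mu^j\lambda^a/2\ge1/20.$$
By (4), we may take $\Delta=1/20$.

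Lemma 11 now gives range at most $300kN/\sqrt s+5k/2\le400kN/\sqrt s$. $\square$

### B.3 Recoding the Input as Sparse Events

A *detector of width $m$* is a Boolean function of $m$ letters. It *fires at age $j$* in $w$ if its value on $(w_j,\dots,w_{j+m-1})$ is $1$.

**Lemma 13** (Detectors). *For every $m\ge1$ there is a family of polynomially many detectors of width $m$ with the following properties.*

1. *In any history, two firings of the same detector are at least $m/3$ apart.*
2. *If $w$ and $w'$ first differ at an age $a\ge m$, then at some age $j\le a$ some detector fires in exactly one of them.*

*Proof.* Put $n=\lfloor(m-1)/3\rfloor$ and $M=(n+1)(2n+1)$. Let $Z_j$ be the window $(w_j,\dots,w_{j+2n})$, also read as an integer in binary.

There is one detector for each prime $p$ among the first $M$ primes and each residue $r$ modulo $p$. It fires at age $j$ when
$$Z_j\equiv r\pmod p\qquad\text{and}\qquad Z_{j+g}\not\equiv r\pmod p\quad\text{for }1\le g\le n.$$
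This condition reads $3n+1\le m$ letters. Two firings are at least $n+1\ge m/3$ apart, which proves property 1.

For property 2, put $j=a-2n$. The windows $Z_j$ and $Z'_j$ differ only at age $a$. They cannot both have a period in $\{1,\dots,n\}$, since periods $g$ and $g'$ would give
$$w_a=w_{a-g}=w'_{a-g}=w'_{a-g-g'}=w_{a-g-g'}=w_{a-g'}=w'_{a-g'}=w'_a.$$
By symmetry, assume $Z_j$ has no such period. Then $Z_j\ne Z_{j+g}$ for $1\le g\le n$. So
$$(Z_j-Z'_j)\prod_{g=1}^n(Z_j-Z_{j+g})$$
is a non-zero integer of absolute value less than $2^M$. One of the first $M$ primes, say $p$, does not divide it. The detector $(p,\ Z_j\bmod p)$ fires at age $j$ in $w$ and not in $w'$. $\square$

### B.4 Proof of the Lower Bounds in Theorem 2

Say that a cascade *knows $M$ letters* if a locally constant function of the current letter and the states returns $(w_0,\dots,w_{M-1})$ on every word $w$. Such a cascade can recognise $\mathrm{DELAY}_M$. The cascade with no components knows one letter.

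**Lemma 14** (Extension). *Suppose a cascade knows $M$ letters. Let $m,k$ be integers with $1\le m\le M$ and $m\le k\le\Phi(m)/100$. Then adding one layer of event memories of range at most $\rho$ gives a cascade that knows $M+k-m$ letters.*

*Proof.* Let $\tilde w$ be the delayed input, $\tilde w_a=w_{a+M-m}$. The cascade knows its last $m$ letters.

For each detector of Lemma 13, add an event memory with parameters $k$ and $N=\lceil3k/m\rceil\le4k/m$. Its input bit says whether the detector fires at age $0$ in $\tilde w$. This bit is a locally constant function of the letter and the lower states, so the gates and offsets are continuous. Start the memory at $y(\xi)$, where $\xi$ is the firing history on the all-zero input. Robustness holds on the whole input space, because Lemma 12 covers all bit sequences.

By property 1, a detector fires at most $N$ times at ages below $k$. So its memory determines all these firings. By property 2, the firings of all the detectors, together with the last $m$ letters of $\tilde w$, determine the last $k$ letters of $\tilde w$. Define the decoder arbitrarily on combinations of values of $\psi$ that never occur.

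Finally, since $k\le\Phi(m)/100$, each new component has range at most
$$400k\max\Big\{\sqrt N,\frac N{\sqrt d}\Big\}\le\max\Big\{\frac{800\,k^{3/2}}{\sqrt m},\ \frac{1600\,k^2}{m\sqrt d}\Big\}\le\rho.\qquad\square$$

Put $m_0=1$ and $m_{i+1}=\max\{m_i,\lfloor\Phi(m_i)/100\rfloor\}$. By Lemma 14, a cascade of depth $i$ knows $m_i$ letters, where a layer that gains nothing is left empty.

Since $m_i\ge1$, we have $m_{i+1}\ge\Phi(m_i)/200$. If $m_i\ge h_i/40000$, then (1) gives $\Phi(m_i)\ge h_{i+1}/200$, and so $m_{i+1}\ge h_{i+1}/40000$. This proves the first lower bound.

For the second, put $m=\lceil\rho/(3\cdot10^6)\rceil$. Since $h_{L_*}>\rho/64$, we have $m\le m_{L_*}$. Since $\rho\ge40000$, we also have $m\le\rho/40000$, so $\Phi(m)\ge200m$ by (1). Thus Lemma 14 applies with $k=2m$, and every layer after the first $L_*$ adds $m$ letters.

Throughout, $m\le k\le\rho$. So each layer has total dimension polynomial in $\rho$. $\square$

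Corollary 3 follows by solving the bounds for $\rho$, since $L\le L_*$ for fixed $L$ and large $\rho$.

## C Proofs of the Remaining Results

### C.1 Proof of Theorem 4

*Upper bound.* Put $T=\lceil2h_1\rceil$, so that $2\rho\sqrt{\min(T,d)}\le T^2$. Fix a block with constant gate $A$, take two inputs $u,u'$, and let $v=B(u')-B(u)$.

The state space is invariant under all sequences over $\{u,u'\}$. Read $T$ such inputs followed by $u$, and compare complementary choices. This gives $\|\sum_{t=1}^T\pm A^tv\|\le\rho$ for all signs. By Lemmas 7 and 8, the effect of replacing $u$ by $u'$ can be erased in $T$ steps, in all blocks at once and whatever inputs follow.

As in Lemma 1, perturbations do not change the $\eta$-component. So changing one input of age at least $T$ does not change the $\eta$-component of the state. We can change such inputs one at a time. Hence the $\eta$-component of the state depends only on the elapsed time and on the $\eta$-components of the last $T$ inputs.

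By induction on the layers, the output depends only on the length of the word and on its last $L(T-1)+1$ letters. Thus $k\le2Lh_1+1$.

*Lower bound.* Put $k=\lfloor h_1/100\rfloor\ge2$ and $s=\min(k,d)$. In the proof of Lemma 12, replace the update on input $\sigma$ by
$$y_b\mapsto\lambda\omega^b\Pi y_b+\sigma e_0.$$
The gate is now constant. Each coordinate has modulus at most $1/(1-\lambda^s)\le2k/s$. Identity (4) holds with
$$z_a(\xi)=\sum_{q\ge0}\xi_{a+qk}\,\lambda^{a+qk}\,e_{(a+qk)\bmod s}.$$
If $\xi_a\ne\xi'_a$ for some $a<k$, then $\|z_a(\xi)-z_a(\xi')\|\ge\lambda^a/2\ge1/20$.

By Lemma 11, this component knows its last $k$ input bits and has range at most $400k^2/\sqrt s\le\rho$. Stack $L$ copies, feeding each the oldest bit known to the previous one. The cascade knows $1+L(k-1)\ge Lh_1/300$ letters. $\square$

### C.2 Proof of Proposition 5

Suppose the lower layers determine the last $m$ letters on every perturbed run, and let $m\le k\le\Phi(m)/100$. Choose unit vectors $c(W)$, for $W\in\Sigma^m$, at pairwise distance at least $1$. Write $W_j=(w_j,\dots,w_{j+m-1})$.

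The new component has $k$ slots. At each step it shifts the slots cyclically, multiplies them by $\lambda=5^{-1/k}$, and adds $c(W_0)$ to slot $0$. Its gate is constant and unitarily diagonalisable. Start it at the state of the all-zero history. Without perturbation, slot $j$ holds
$$\sum_{q\ge0}\lambda^{j+qk}c(W_{j+qk}),$$
so the state has norm at most $R=\frac54\sqrt k$.

Suppose two inputs agree at ages below $m$ and differ at an age $a<k$. Then $W_j\ne W'_j$ for the $m$ indices $j=a-m+1,\dots,a$. Each of these slots differs by at least $\lambda^j(1-\frac14-\frac14)\ge\frac1{10}$. So the states are at least $\Delta=\sqrt m/10$ apart.

Perturbations move the state by at most $\kappa=5k/4$ in total. Multiply the offsets and the initial state by $3\kappa/\Delta$. Then every perturbed state, together with the last $m$ letters, determines the last $k$ letters. The perturbed states have diameter at most
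$$6\kappa R/\Delta+2\kappa\le100\,k^{3/2}/\sqrt m\le\rho.$$
The recursion for $m_i$ in Appendix B.4 completes the proof. $\square$

### C.3 Proof of Theorem 6

*One non-commuting component.* Take an orthonormal basis $e_{p,j,r}$, where $p$ ranges over the first $4k$ odd primes, $0\le j<2k$, and $r\in\mathbb Z_p$. With $\lambda=1-1/(4k)$, define
$$A_\sigma e_{p,j,r}=\lambda\,e_{p,j+1,2r+\sigma},\qquad B_\sigma=\sum_pe_{p,0,\sigma},$$
where $e_{p,2k,r}=0$. The map $r\mapsto2r+\sigma$ is injective modulo an odd prime. So $\|A_\sigma\|\le\lambda$, and we take $\kappa=4k$.

Writing $v_j=\sum_{a\le j}w_a2^a$, the state is
$$y(w)=\sum_{p}\sum_{j<2k}\lambda^j\,e_{p,j,v_j\bmod p}.$$
Its norm is at most $R=\sqrt8\,k$.

Suppose $w$ and $w'$ differ at an age below $k$. For each $k\le j<2k$, the integer $v_j-v'_j$ is non-zero and has fewer than $2k$ prime factors. So at least $2k$ of the primes distinguish $v_j$ from $v'_j$. Since $\lambda^j\ge1/2$,
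$$\|y(w)-y(w')\|^2\ge k\cdot2k\cdot2\cdot\tfrac14=k^2.$$
Lemma 11 with $\Delta=k$ gives range at most $24\sqrt8\,k+8k\le80k$.

*Commuting depth.* If a commuting cascade of depth $L\le L_*$ recognises $\mathrm{DELAY}_k$, then Theorem 2 gives $k\le16\rho^{1-3^{-L}}$. This means $\rho^{3^{-L}}\le1280$, so $L\ge\log_3\log\rho-O(1)$. Any depth $L>L_*$ satisfies the same bound. Conversely, the second lower bound of Theorem 2 shows that $L_*+O(1)$ layers know $k=\rho/80$ letters. $\square$
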